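\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\bs}{\boldsymbol}
\newcommand{\D}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\ba}{{\bs\alpha}}
\newcommand{\bt}{{\bs t}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[An inverse problem for the average run length]{An inverse problem for the average run length of CUSUM with phase-type observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the average run length of the CUSUM procedure, as a function of the barrier $A$, determines the law of the log-likelihood ratio. The observations are independent and positive, and the change is an exponential tilt. Among phase-type models the answer is yes: either the false alarm curve or the delay curve suffices, if it is known near zero or on a half-line. At large barriers we recover the moment generating function from the kinks produced by the series expansion of the scale matrix. Without the phase-type assumption the false alarm curve does not suffice. Every function close enough, in a weighted $C^1$ sense, to a large multiple of $e^A$ is the false alarm curve of uncountably many models. The two curves together, however, determine the law in every tilting model. The proof also gives the exact slope of Lorden's optimal trade-off curve.

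\medskip
\noindent AMS 2020 Subject Classifications: 60G50, 60G51, 62L10, 62E10.\\
\textbf{Keywords:} CUSUM, average run length, scale matrices, phase-type distributions, inverse problems.
\end{abstract}

\maketitle

\section{Introduction}

A rule for detecting a change in a stream of data is usually judged by its mean time to a false alarm and its mean delay. The cumulative sum (CUSUM) procedure of Page \cite{Page} achieves the best trade-off between the two under Lorden's criterion \cite{Lorden,Mou}. For this procedure both quantities are mean passage times of the reflected \emph{log-likelihood ratio (LLR) process} over a barrier $A$. As $A$ varies they trace the \emph{false alarm curve} $\ell_\infty(A)$ and the \emph{delay curve} $\ell_0(A)$.

Closed forms for these curves have long been available for exponential \cite{VR} and Erlang \cite{Knoth} observations. Ivanovs and Yamazaki \cite{IY}, building on \cite{AAI}, obtained them for every phase-type (PH) law, when the change is an exponential tilt. Their formulas involve the \emph{scale matrix} of a Markov additive process (MAP), which they expand in a series. The jumps of this MAP have a fixed size $c$, so the series is a finite sum that gains a term whenever $A$ passes a multiple of $c$. The curves are therefore made of analytic pieces. We call the joints \emph{kinks}, although they become smoother and smoother as $A$ grows.

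In this paper we ask what the kinks record and, more broadly, whether the computation in \cite{IY} can be reversed: \emph{does a run length curve determine the observation law?} One can only hope to recover the law of the LLR, which amounts to recovering the model up to the unit of measurement. The answer has three parts.

\begin{enumerate}
\item \emph{Among PH models, one curve is enough.} Collect the jumps of all derivatives of the curve at $kc$ in a generating series. The ratio of consecutive series converges to the moment generating function of the rescaled observations, up to an explicit shift and factor in one case (Theorem \ref{thm:kinks}). Hence any tail of either curve identifies the model, with no prior knowledge of the number of phases or the sign of the tilt. An initial segment does so too, for a simpler reason (Theorem \ref{thm:PH}).

\item \emph{Among all tilting models, the false alarm curve is not enough.} Any function sufficiently close to a large multiple of $e^A$ is the false alarm curve of uncountably many models (Theorem \ref{thm:many}). In particular, some exponential models share this curve with non-PH models whose delay at large barriers is longer by any prescribed factor (Corollary \ref{cor:exp}). Thus the first result does not extend by approximation, although PH laws are dense.

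\item \emph{The two curves together are enough.} This holds for every atomless LLR law that allows arbitrarily small positive steps. The curves on $[0,A_1]$ then determine the law on $[-A_1,A_1]$ (Theorem \ref{thm:two}). The proof starts from an exact formula for the slope of the optimal delay as a function of the false alarm constraint (Corollary \ref{cor:slope}).
\end{enumerate}

We are not aware of earlier work on this inverse problem. Related problems use different data: exit time distributions of a diffusion \cite{BC}, the laws of the positive parts of a random walk at all times \cite{Kwa}, or all its return probabilities \cite{Larsen}. Here each curve supplies a single mean per barrier. The closest work in method is that of Fourati \cite{Fourati}, who connected two-sided exit problems for L\'evy processes with scattering theory. The linear system behind Lemma \ref{lem:system} is the random walk form of her Theorem 2.3. That system has two unknown coefficients, while a run length curve is just one ratio of its solutions. Polunchenko \cite{Pol} linked the pre- and post-change run lengths by giving their integral equations a common kernel. We use the same change of measure, but eliminate the kernel. Finally, reading Taylor coefficients off iterated singularities is an idea familiar from inverse spectral geometry \cite{Zel}.

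Section \ref{sec:prelim} sets up the problem and derives differential equations in the barrier. Section \ref{sec:kinks} treats PH models, and Section \ref{sec:general} drops the PH assumption. Section \ref{sec:example} works out the exponential case. Two lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{The two run length curves}
Let $F_0$ and $F_1$ be equivalent distributions with densities $f_0$ and $f_1$. The observations $\zeta_1,\zeta_2,\ldots$ are i.i.d., with law $F_0$ under $\rP_\infty$ and law $F_1$ under $\rP_0$. Put
\[
S_n:=\sum_{j=1}^n\log\frac{f_1(\zeta_j)}{f_0(\zeta_j)},\qquad R_n:=S_n-\min_{0\le j\le n}S_j,\qquad T_A:=\inf\{n\ge1:R_n>A\},
\]
and $\ell_i(A):=\rE_i(T_A)$ for $A\ge0$ and $i\in\{\infty,0\}$. The \emph{LLR law} $\mu$ is the law of $S_1$ under $\rP_\infty$. We assume throughout that it has no atoms. Under $\rP_0$ the law of $S_1$ is $e^x\mu(\D x)$, so both curves depend only on $\mu$, and $\mu$ charges both half-lines.

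\subsection{Tilting models}
In a \emph{tilting model}, $F_0$ has a Lebesgue density and support $[0,\infty)$, and
\[
f_1(x)=e^{\theta x-\kappa(\theta)}f_0(x),\qquad \kappa(\theta):=\log\int_0^\infty e^{\theta x}F_0(\D x),
\]
for some $\theta\ne0$ near which $\kappa$ is finite. This is the setting of \cite{IY}. A \emph{PH model} is a tilting model in which $F_0$ is PH; then $F_1$ is PH as well \cite{Asm}. Replacing $\zeta_j$ by $|\theta|\zeta_j$ does not alter $S$, so we assume from now on that $\theta=\pm1$. Then
\[
S_1=\theta(\zeta_1-c),\qquad c:=|\kappa(\theta)|,
\]
and knowing $\mu$ is the same as knowing $\theta$ and $F_0$.

\subsection{Varying the barrier}
Let $S$ be any random walk whose step law is atomless and charges both half-lines, and let $\ell(A):=\rE(T_A)$. With $\tau:=\inf\{n\ge1:S_n\notin(0,A]\}$, define
\begin{gather*}
p(A):=\rP(S_\tau>A),\qquad a(A):=\rE(\tau),\\
u(\D x):=\sum_{n\ge1}\rP(0<S_j<S_n\text{ for }0<j<n,\ S_n\in\D x),\quad x>0.
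\end{gather*}
Let $q,b,v$ be the same three objects for $-S$. The measures $u$ and $v$ are atomless and locally finite. When they have densities, we denote these by the same letters.

\begin{lemma}\label{lem:system}
The functions $p,q,a,b$ are positive and continuous, $aq+bp=1$, and
\begin{equation}\label{eq:system}
\D p=-q\,\D u,\qquad \D q=-p\,\D v,\qquad \D\ell=\frac{\D u}{p^2},\qquad \ell(0)=\frac1{p(0)}.
\end{equation}
\end{lemma}
\begin{proof}
The difference $p(0)-p(A)$ is the probability that $S_1>0$ and $S_\tau\le0$. Split such a path at its maximum, of height $x\in(0,A]$. The first part is counted by $u(\D x)$, and the second has probability $q(x)$. This gives $\D p=-q\,\D u$. The same splitting applied to $a(A)-1=\sum_{n\ge1}\rP(S_1,\ldots,S_n\in(0,A])$ gives $\D a=b\,\D u$. For $-S$ these equations read $\D q=-p\,\D v$ and $\D b=a\,\D v$. Hence $aq+bp$ is constant, equal to $p(0)+q(0)=1$.

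The CUSUM statistic restarts at each return to zero, which gives Page's formula $\ell=a/p$ \cite{Page}. Therefore $\D\ell=(bp+aq)\,\D u/p^2$.
\end{proof}

For the LLR process, we mark these objects with a subscript $\infty$ or $0$ according to the measure. Changing measure gives
\begin{equation}\label{eq:tilt}
u_0(\D x)=e^xu_\infty(\D x),\qquad v_0(\D x)=e^{-x}v_\infty(\D x),\qquad \rho(A):=\frac{p_0(A)}{p_\infty(A)}=\rE_\infty\big(e^{R_{T_A}}\big),
\end{equation}
where we used that $R_{T_A}$ has the law of $S_\tau$ given $S_\tau>A$. Consider the condition
\begin{equation}\label{eq:small}
\mu((0,\varepsilon))>0\quad\text{for every }\varepsilon>0,
\end{equation}
which holds in every tilting model. Since $u_\infty$ counts all increasing paths, \eqref{eq:small} implies that it charges every open interval in $(0,\infty)$. Both curves are then strictly increasing.

By \cite{Mou}, the least Lorden delay among rules with $\rE_\infty(T)\ge\beta$ is $\mathcal J(\beta)=\ell_0(A_\beta)$ when $\ell_\infty(A_\beta)=\beta$ for some $A_\beta>0$. Equations \eqref{eq:system} and \eqref{eq:tilt} now yield the following.

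\begin{corollary}\label{cor:slope}
We have $\D\ell_0=e^A\rho^{-2}\,\D\ell_\infty$. Under \eqref{eq:small}, $\mathcal J$ is continuously differentiable on $(\ell_\infty(0),\infty)$, and
\[
\mathcal J'(\beta)=\frac{e^{A}}{\big(\rE_\infty(e^{R_{T_A}})\big)^2}\qquad\text{at }A=A_\beta.
\]
\end{corollary}

\section{Kinks of the run length curves in the phase-type case}\label{sec:kinks}

Fix a PH model and $i\in\{\infty,0\}$. We work under $\rP_i$ and write $\ell=\ell_i$. Let $(\ba,\bs T,\bt)$ represent the law of $\zeta_1$, and put $\bs B:=\bt\ba$. After deleting the phases that are never visited, $\bs T+\bs B$ is irreducible. Set
\[
\bs D(s):=(-s\bs I-\bs T)^{-1},\qquad r(s):=\ba\bs D(s)\bt .
\]
The rational function $r$ equals $\rE_i(e^{s\zeta_1})$ for $s\le0$. Let $m\ge1$ be the order of its zero at infinity. We identify rational functions with their expansions in powers of $1/s$.

\subsection{The slope in terms of the scale matrix}
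Let $N$ be the renewal process with interarrival times $\zeta_j$, let $J$ be its phase, and consider the MAP $X_t:=t-cN_t$. The matrix $\bs P_k(t)$ with entries $\rP(N_t=k,J_t=l\mid J_0=j)$ extends to an entire function of $t$, and
\begin{equation}\label{eq:Pk}
\int_0^\infty e^{st}\bs P_k(t)\,\D t=\bs D(s)(\bs B\bs D(s))^k,\qquad s\le0.
\end{equation}
By \cite[Thm.\ 8 and Cor.\ 10]{IY}, the scale matrix is
\begin{equation}\label{eq:series}
\bs W(x)=\sum_{0\le k\le x/c}\bs P_k(kc-x),\qquad x\ge0.
\end{equation}
By \cite[Thm.\ 1]{IP}, $\bs W(x)$ is invertible. Its inverse gives the probabilities that $X$ reaches $x$ before going below zero, indexed by the initial and final phases. Put $\bs\Xi(A):=\bs W(A+c)^{-1}$.

In this subsection and the next, $p,q,u,v$ refer to the walk $Y_n:=\sum_{j\le n}(\zeta_j-c)$, so that $S=\theta Y$. This walk leaves $(0,A]$ upwards exactly when $X$ passes $A+c$ before going below zero. Moreover, $u$ counts the arrivals that find $X$ at its running maximum, before it has gone below zero. Arrivals occur at rates $\bt$ and the maximum grows at unit speed, so
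\begin{equation}\label{eq:pu}
p(A)=\ba\bs\Xi(A)\bs 1,\qquad u(A)=\ba\bs\Xi(A)\bt .
\end{equation}
Here $u>0$, because PH densities are positive on $(0,\infty)$. Lemma \ref{lem:system}, applied to $Y$ and $-Y$, gives
\begin{equation}\label{eq:slope}
\ell'=\frac u{p^2}\quad\text{if }\theta=1,\qquad\qquad \ell'=\frac v{q^2}=\frac{(1/q)'}{p}\quad\text{if }\theta=-1,\qquad\text{where }\ \frac1q=-\frac u{p'}.
\end{equation}
In particular, $\ell$ is analytic on each interval $[kc,(k+1)c]$, up to the endpoints.

We write $f\simeq f_*$, for a constant $f_*$, if there is $\varepsilon>0$ such that, for every $j\ge0$, the function $f$ is $C^j$ on some half-line and $(f-f_*)^{(j)}(A)=O(e^{-\varepsilon A})$. This relation is preserved by sums and products, and by inversion when $f_*$ is invertible. It also implies $f'\simeq0$. The next lemma is proved in Appendix \ref{app:asym}.

\begin{lemma}\label{lem:asym}
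There are $\gamma\ge0$, a column vector $\bs\xi$ and a probability row vector $\bs\omega$ such that
\[
e^{\gamma A}\bs\Xi\simeq\bs\xi\bs\omega,\qquad C_1:=\ba\bs\xi>0,\qquad C_2:=\bs\omega\bt>0.
\]
We have $\gamma>0$ if and only if $\rE_i(Y_1)<0$. If $\theta=-1$ and $i=\infty$, then also $e^Ap'\simeq-C_3$ for some $C_3>0$.
\end{lemma}

\subsection{The jumps at multiples of $c$}
We record the $k$-th kink in the formal series
\[
\sigma_k(s):=\sum_{j\ge1}\big(\ell^{(j)}(kc+)-\ell^{(j)}(kc-)\big)s^{-j},\qquad k\ge1.
\]

\begin{theorem}\label{thm:kinks}
Consider a PH model with $\theta=\pm1$ and let $\ell=\ell_i$. For all large $k$, the first derivative of $\ell$ to jump at $kc$ has order $km+2$ if $\theta=1$, and order $km$ if $\theta=-1$. Moreover, coefficient by coefficient,
\[
\lim_{k\to\infty}\frac{\sigma_{k+1}(s)}{\sigma_k(s)}=
\begin{cases}
e^{2c}\,r(s-2)&\text{if }\theta=-1\text{ and }i=\infty,\\
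r(s)&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{proof}
Write $A=kc+y$. For a piecewise analytic $f$, let $f_+$ and $f_-$ be its right and left Taylor series in $y$, and let $\Delta f:=f_+-f_-$; the index $k$ is suppressed. Define the formal Laplace transform by $\mathcal Ly^j:=j!\,s^{-j-1}$. Then $\sigma_k=\mathcal L\Delta\ell'$.

We say that a sequence $(M_k)_{k\ge1}$ of power series in $y$ has \emph{symbol} $Z$ \emph{of order} $n$ if the series $Z_k:=r^{-k}\mathcal LM_k$ all lie in $s^{-n}\R[[1/s]]$ and converge coefficientwise to $Z$. Matrices are treated entrywise. Such a sequence obeys two rules.
\begin{enumerate}
\item[(a)] If $n\ge1$, then $M_k'$ has symbol $sZ$ of order $n-1$.
\item[(b)] If $f\simeq f_*$, then $f_\pm M_k$ has symbol $f_*Z$ of order $n$.
\end{enumerate}
Rule (a) holds because $M_k(0)=0$. For (b), note that
\[
r^{-k}\mathcal L(y^jM_k)=(-1)^j\big(\partial_s+k\,r'/r\big)^jZ_k .
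\]
This series lies in $s^{-n-j}\R[[1/s]]$, and each of its coefficients is $O(k^j)$. For $j\ge1$ it is multiplied by the $j$-th coefficient of $f_\pm$, which is exponentially small in $k$. Only finitely many $j$ affect a given power of $s$, so only $j=0$ survives in the limit.

By \eqref{eq:series}, $\Delta\bs W(\cdot+c)=\bs P_{k+1}(-y)$. By \eqref{eq:Pk}, its transform is $-\bs D(\bs B\bs D)^{k+1}=-r^k\bs D\bt\ba\bs D$. Now use the identity $\Delta\bs\Xi=-\bs\Xi_+\,\Delta\bs W(\cdot+c)\,\bs\Xi_-$. Rule (b) and Lemma \ref{lem:asym} show that $e^{2\gamma A}\Delta\bs\Xi$ has symbol $Z\bs\xi\bs\omega$ of order $2$, where from now on
\[
Z(s):=(\bs\omega\bs D(s)\bt)(\ba\bs D(s)\bs\xi)=C_1C_2s^{-2}+O(s^{-3}).
\]
By \eqref{eq:pu}, $e^{2\gamma A}\Delta p$ and $e^{2\gamma A}\Delta u$ have symbols $C_1Z$ and $C_1C_2Z$. Also $e^{\gamma A}p\simeq C_1$ and $e^{\gamma A}u\simeq C_1C_2$.

(1) Suppose $\theta=1$. By \eqref{eq:slope},
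\[
\Delta\ell'=\frac{\Delta u}{p_+^2}-\frac{u_-(p_++p_-)}{p_+^2p_-^2}\,\Delta p .
\]
The exponential factors cancel in each term. Hence $\Delta\ell'$ has symbol $(C_2/C_1-2C_2/C_1)Z=-(C_2/C_1)Z$, of order $2$.

(2) Suppose $\theta=-1$. By \eqref{eq:slope},
\begin{equation}\label{eq:delta}
\Delta(1/q)=\frac{u_-(\Delta p)'}{p_+'p_-'}-\frac{\Delta u}{p_+'},\qquad
\Delta\ell'=\frac{(\Delta(1/q))'}{p_+}-\frac{(1/q)_-'\,\Delta p}{p_+p_-}.
\end{equation}

If $i=0$, then $\gamma>0$ and $e^{\gamma A}p'\simeq-\gamma C_1$. By rule (a), $e^{2\gamma A}(\Delta p)'$ has symbol $(s-2\gamma)C_1Z$. So $e^{\gamma A}\Delta(1/q)$ has symbol
\[
C_2\gamma^{-2}(s-2\gamma)Z+C_2\gamma^{-1}Z=C_2\gamma^{-2}(s-\gamma)Z,
\]
of order $1$. The last term in \eqref{eq:delta} has symbol zero, because $(1/q)'\simeq0$. Thus $\Delta\ell'$ has symbol $(C_2/C_1)\gamma^{-2}(s-\gamma)^2Z$, of order $0$.

If $i=\infty$, then $\gamma=0$ and $e^Ap'\simeq-C_3$. Now $e^{-2A}\Delta(1/q)$ has symbol $C_1^2C_2C_3^{-2}sZ$ of order $1$, and $e^{-2A}(1/q)'\simeq0$. Thus $e^{-2A}\Delta\ell'$ has symbol $C_1C_2C_3^{-2}s(s+2)Z$, of order $0$. In this case
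\[
\sigma_k(s)=e^{2kc}\,\mathcal L\big(e^{-2A}\Delta\ell'\big)(s-2).
\]

In each case the final symbol, of order $n$ say, has a non-zero coefficient of $s^{-n}$. So for large $k$ the leading power in $\sigma_k$ is $s^{-km-n}$, and the corresponding series $Z_k$ satisfy $Z_{k+1}/Z_k\to1$. Both claims follow.
\end{proof}

\subsection{Identification from one curve}

\begin{theorem}\label{thm:PH}
Consider two PH models, with any numbers of phases and tilts of either sign, and fix $i\in\{\infty,0\}$. Suppose that their curves $\ell_i$ and $\tilde\ell_i$ agree
\begin{enumerate}
\item on some half-line $[A_0,\infty)$, or
\item on some interval $[0,A_0]$ with $A_0>0$.
\end{enumerate}
Then the two models have the same LLR law.
\end{theorem}
\begin{proof}
(1) By Theorem \ref{thm:kinks}, the sufficiently large points at which $\ell_i$ is not smooth are exactly the large multiples of $c$. This identifies $c$. The orders $km+1+\theta$ of the kinks identify $m$ and $\theta$. The limit of the ratios then gives $r$, hence the law of $S_1$ under $\rP_i$, and hence $\mu$.

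(2) Here $p,q,u,v$ refer to $S$. Let $g$ and $\tilde g$ be the densities of $S_1$ under $\rP_i$ in the two models. They are analytic near zero. If they differ near zero, then $g(x)-\tilde g(x)=Cx^j+O(|x|^{j+1})$ for some $C\ne0$ and $j\ge0$.

The first term in the series for $u(x)$ is $g(x)$. The $n$-th is an integral over $(0,x)^{n-1}$ of a product of $n$ values of $g$ on $[-x,x]$. Summing the differences gives
\[
u(x)-\tilde u(x)=Cx^j+O(x^{j+1}),\qquad v(x)-\tilde v(x)=O(x^j),\qquad x\downarrow0.
\]
The values $p(0)=1/\ell_i(0)$ and $q(0)=1-p(0)$ are common to both models. So \eqref{eq:system} and Gronwall's inequality give $p(A)-\tilde p(A)=O(A^{j+1})$. But then $\ell_i'(A)-\tilde\ell_i'(A)=CA^j/p(0)^2+O(A^{j+1})$, a contradiction.

Thus $g$ and $\tilde g$ coincide, on their respective supports, with the same non-zero exponential polynomial. The real parts of its exponents have the sign of $-\theta$, so $\theta=\tilde\theta$. The supports are therefore nested half-lines. The exponential polynomial is positive inside the larger one and has integral one over each, so they are equal.
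\end{proof}

\section{Beyond the phase-type case}\label{sec:general}

\subsection{Models with a prescribed false alarm curve}
We now show that both the false alarm curve and the descending ladder height law can be prescribed within certain ranges. By the latter we mean the law under $\rP_\infty$ of the absolute value of the first negative term of $S$.

\begin{theorem}\label{thm:many}
For every $c>0$ there is $\varepsilon>0$ with the following property. Let $M\ge1/\varepsilon$ and let $\ell\in C^1[0,\infty)$ satisfy
\begin{equation}\label{eq:target}
\Big|\frac{\ell(0)}M-1\Big|\le\varepsilon,\qquad\Big|\frac{\ell'(A)}{Me^A}-1\Big|\le\varepsilon e^{-A/2},\quad A\ge0.
\end{equation}
Let $h_-$ be a probability density on $[0,c]$ with $1/2\le ch_-\le2$. Then there is a tilting model with $\theta=1$, $\kappa(1)=c$ and descending ladder height density $h_-$, for which $\ell_\infty=\ell$ on $[0,\infty)$. It satisfies
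\begin{equation}\label{eq:KL}
\tfrac12\chi^2M\le\rE_0(S_1)\le2\chi^2M,\qquad\text{where }\ \chi:=1-\int_0^ce^{-y}h_-(y)\,\D y .
\end{equation}
\end{theorem}

\begin{proof}
Put $\eta:=1/M\le\varepsilon$ and $\delta:=\sqrt\varepsilon$. All implied constants depend on $c$ only, and $\varepsilon$ is taken small in terms of $c$. The renewal density $V:=\sum_{n\ge1}h_-^{*n}$ is $O(1)$, and $1+\int_0^\infty e^{-y}V(y)\,\D y=1/\chi=O(1)$.

We shall find the renewal density of the ascending ladder heights as a fixed point. Let $\mathcal C$ be the set of densities on $(0,\infty)$ of the form
\[
U(x)=\eta e^{-x}\big(z+\varphi(x)\big),\qquad|z-1/\chi|\le\delta,\qquad|\varphi(x)|\le\delta e^{-x/2},
\]
with $z$ constant and $\varphi$ measurable. As a set of finite measures, $\mathcal C$ is convex and weakly compact.

\emph{Step 1: every $U\in\mathcal C$ defines a model.} Let $h_+$ be the locally bounded solution of the Volterra equation $U=h_++h_+*U$. With $h(x):=e^xh_+(x)$ and $K(x):=1-\int_0^xh$, this equation reads
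\begin{equation}\label{eq:h}
h=\eta\,(zK+\varphi-\varphi*h).
\end{equation}
We claim that $|\varphi*h(x)|<\delta K(x)$ and $K(x)>e^{-x/2}/2$ for all $x\ge0$. These are strict inequalities between continuous functions, and they hold at zero. Suppose they hold on $[0,x)$. On that interval \eqref{eq:h} gives
\begin{equation}\label{eq:hK}
h=(\eta/\chi)\,K\,(1+O(\delta)).
\end{equation}
Since $K'=-h$, it follows that $K(y)\le e^{(x-y)/4}K(x)$ for $y\le x$. Hence $K(x)\ge e^{-x/4}$ and $|\varphi*h(x)|=O(\eta\delta K(x))$. So both inequalities hold at $x$, which proves the claim.

Thus \eqref{eq:hK} holds everywhere, and $K$ decreases exponentially to zero. Consequently
\[
0<h_+(x)=O(\eta e^{-x}),\qquad\int_0^\infty e^xh_+(x)\,\D x=1,\qquad h_+(x+y)\le(1+O(\delta))e^{-y}h_+(x)\quad(y\ge0).
\]
Write $\check h_-(x):=h_-(-x)$ and define $g:=h_++\check h_--h_+*\check h_-$. This function vanishes below $-c$. It is at least $1/(2c)-O(\eta)$ on $(-c,0)$, and at least $(\chi-O(\delta))h_+$ on $(0,\infty)$. Moreover,
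\begin{equation}\label{eq:WH}
1-\int e^{sx}g(x)\,\D x=\Big(1-\int e^{sx}h_+(x)\,\D x\Big)\Big(1-\int e^{-sy}h_-(y)\,\D y\Big),
\end{equation}
which vanishes at $s=0$ and $s=1$ and is finite slightly beyond $s=1$. So $f_0(x):=g(x-c)$ and $\theta=1$ define a tilting model with $\kappa(1)=c$ and LLR density $g$.

By uniqueness of the Wiener--Hopf factorization \cite[Chs.\ XII and XVIII]{Feller}, its ladder height densities are $h_+$ (defective) and $h_-$. Differentiating \eqref{eq:WH} at $s=1$ and using \eqref{eq:hK} gives $\rE_0(S_1)=\chi\int_0^\infty K=\chi^2M(1+O(\delta))$. This proves \eqref{eq:KL}.

\emph{Step 2: estimates for this model.} We work under $\rP_\infty$. By the duality lemma \cite[XII.2]{Feller}, $U$ is the density of $\sum_{n\ge1}\rP(S_1,\ldots,S_n>0,\,S_n\in\cdot)$, and $V$ is its analogue for $-S$. Let $V_y$ be the part of $V$ coming from paths of $-S$ that stay below $y$. Splitting at the maximum gives
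\[
U=\mathcal Tu,\qquad\text{where }\ \mathcal T\psi(x):=\psi(x)+\int_x^\infty\psi(y)V_y(y-x)\,\D y .
\]
By \eqref{eq:WH}, the density of $\sum_n\rP(S_n\in\cdot)$ at $x>0$ is $U(x)+\int_0^\infty U(x+y)V(y)\,\D y=O(\eta e^{-x})$. A path of $S$ counted in $V(y-x)$ but not in $V_y(y-x)$ falls below $-y$ and then rises by at least $x$. Hence $0\le V(y-x)-V_y(y-x)=O(\eta e^{-x})$. With $\|\psi\|:=\operatorname{ess\,sup}_{x>0}e^x|\psi(x)|$, we obtain
\begin{equation}\label{eq:T}
\mathcal T\psi(x)=\psi(x)+\int_0^\infty\psi(x+y)V(y)\,\D y+O(\eta\|\psi\|e^{-2x}).
\end{equation}
The first two terms define an operator with inverse $\psi\mapsto\psi-\int\psi(\cdot+y)h_-(y)\,\D y$, of norm at most $2$. So $\mathcal T$ is injective on $\{\|\psi\|<\infty\}$.

Next, let $\bar q:=\rP(S_n<0\text{ for all }n\ge1)=1-\int h_+$. Then
\begin{equation}\label{eq:q}
\bar q=1-O(\eta),\qquad0\le q(A)-\bar q\le\rP\big(\sup_nS_n>A\big)\le\int_A^\infty U=O(\eta e^{-A}).
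\end{equation}

\emph{Step 3: a fixed point.} Using the function $q$ and the operator $\mathcal T$ attached to $U$, define
\[
p^*(A):=\Big(\ell(0)+\int_0^Aq(x)\ell'(x)\,\D x\Big)^{-1},\qquad u^*:=(p^*)^2\ell',\qquad\Phi(U):=\mathcal Tu^*.
\]
By \eqref{eq:target} and \eqref{eq:q}, $\eta/p^*(A)=\bar qe^A+O(\varepsilon e^{A/2})$. Therefore $u^*(x)=\eta e^{-x}(\bar q^{-2}+O(\varepsilon e^{-x/2}))$, and \eqref{eq:T} gives
\[
\Phi(U)(x)=\eta e^{-x}\big(\bar q^{-2}/\chi+O(\varepsilon e^{-x/2})\big).
\]
Since $\delta=\sqrt\varepsilon$, the map $\Phi$ sends $\mathcal C$ into itself.

To check continuity, let $U_n\to U$ weakly in $\mathcal C$. The Fourier transform of $h_+$ is $\widehat U/(1+\widehat U)$, so the step laws converge weakly. The limiting step law is atomless. The exit time from a fixed bounded interval has geometric tails uniformly over $\mathcal C$, by the lower bound for $g$ on $(-c,0)$. Hence $q(A)$ converges for each $A$, and $V_y$ converges weakly for each $y$. It follows that $u^*$ converges pointwise. As $u^*(y)=O(\eta e^{-y})$ and $V_y$ has mass $O(y)$, dominated convergence gives $\Phi(U_n)\to\Phi(U)$ weakly. By the Schauder--Tychonoff theorem, $\Phi$ has a fixed point.

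At the fixed point, $\mathcal Tu=U=\mathcal Tu^*$ and $0\le u\le U$, so $u=u^*$ by injectivity. Then $(p^*)'=-qu^*=-qu=p'$ by Lemma \ref{lem:system}. Both $p$ and $p^*$ vanish at infinity, so $p=p^*$. Finally, \eqref{eq:system} gives $\ell_\infty(0)=\ell(0)$ and $\ell_\infty'=u^*/(p^*)^2=\ell'$.
\end{proof}

\subsection{Identification from two curves}
The delay curve supplies the missing information. We need the following analogue, for measures, of the correspondence between the coefficient of a Krein system and its accelerant (see \cite{Den}). It is proved in Appendix \ref{app:uv}.

\begin{lemma}\label{lem:uv}
Consider two random walks as in Lemma \ref{lem:system}. If $u=\tilde u$ and $v=\tilde v$ on $(0,A_1]$, then their step laws agree on $[-A_1,A_1]$.
\end{lemma}

\begin{theorem}\label{thm:two}
Let $\mu$ and $\tilde\mu$ be atomless LLR laws, with $\mu$ satisfying \eqref{eq:small}. If $\ell_\infty=\tilde\ell_\infty$ and $\ell_0=\tilde\ell_0$ on $[0,A_1]$ for some $A_1>0$, then $\mu=\tilde\mu$ on $[-A_1,A_1]$. In particular, the two curves on $[0,\infty)$ determine the LLR law of every tilting model.
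\end{theorem}
\begin{proof}
Since $\ell_\infty$ is strictly increasing, a continuous function $f$ on $[0,A_1]$ is determined by the measure $f\,\D\ell_\infty$. So Corollary \ref{cor:slope} determines $\rho$. By \eqref{eq:system} and \eqref{eq:tilt},
\[
\D\rho=w\,\D\ell_\infty,\qquad\text{where }\ w:=p_0q_\infty-e^Aq_0p_\infty,
\]
and this determines $w$. When we differentiate $w$, the terms in $\D u_\infty$ cancel, and so do those in $\D v_\infty$. What remains is $\D w=-e^Aq_0p_\infty\,\D A$. Thus $w$ is $C^1$ and
\begin{equation}\label{eq:pq}
p_\infty q_\infty=\frac{w-w'}\rho,\qquad p_0q_0=-e^{-A}\rho\,w'.
\end{equation}
Next, \eqref{eq:system} gives
\[
p_\infty(A)=\frac1{\ell_\infty(0)}\exp\Big(-\int_0^Ap_\infty q_\infty\,\D\ell_\infty\Big).
\]
We have now recovered $p_\infty$ and $q_\infty$ on $[0,A_1]$, and with them $\D u_\infty=p_\infty^2\,\D\ell_\infty$ and $\D v_\infty=-\D q_\infty/p_\infty$. The same formulas hold for $\tilde\mu$, so Lemma \ref{lem:uv} completes the proof.
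\end{proof}

\begin{remark}
The CUSUM procedure for the opposite change, from $F_1$ to $F_0$, is driven by $-S$. By Lemma \ref{lem:system}, its mean run length under $\rP_i$ is $b_i/q_i=1/(p_iq_i)-\ell_i$. Under \eqref{eq:small}, formula \eqref{eq:pq} therefore gives both of its curves from $\ell_\infty$ and $\ell_0$ by differentiation and algebra alone. In a tilting model, reversing the change flips the sign of $\theta$. So the two cases treated separately in \cite{IY} determine each other explicitly.
\end{remark}

\section{Example: exponential observations}\label{sec:example}

Let $F_0$ be exponential with rate $\lambda>1$ and let $\theta=1$. Then $F_1$ has rate $\lambda-1$ and $e^c=\lambda/(\lambda-1)$. The scale matrix is a scalar, and \eqref{eq:series}--\eqref{eq:slope} give
\[
\ell_\infty'(A)=\lambda W(A+c),\qquad W(x)=\sum_{0\le k\le x/c}\frac{(\lambda(kc-x))^k}{k!}e^{\lambda(x-kc)},\qquad\ell_\infty(0)=e^{\lambda c}.
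\]
Here $\sigma_k=-r^{k+2}$ with $r(s)=\lambda/(\lambda-s)$, so the ratio in Theorem \ref{thm:kinks} equals its limit for every $k$. Replacing $\lambda$ by $\lambda-1$ multiplies $W(x)$ by $e^{-x}$, whence $\ell_0'=e^{-A-2c}\ell_\infty'$. This agrees with Corollary \ref{cor:slope}, since lack of memory gives $\rho(A)=e^{A+c}$.

Even this model need not be identified by its false alarm curve once non-PH competitors are allowed.

\begin{corollary}\label{cor:exp}
Let $\Lambda>1$. For all $\lambda>1$ sufficiently close to $1$, the model above has the same false alarm curve as uncountably many tilting models, with distinct LLR laws, whose delay curves satisfy
\[
\lim_{A\to\infty}\tilde\ell_0(A)/\ell_0(A)\ge\Lambda.
\]
None of these models is PH.
\end{corollary}
\begin{proof}
In the decomposition \eqref{eq:GH} below, $G=-1$ and $0\le H(-x)\le H(0)$. The constant $H(0)$ is the residue at $s=1$ of the Laplace transform $(s-\lambda+\lambda e^{-cs})^{-1}$ of $W$, namely $1/(1-(\lambda-1)c)$. With $M:=\lambda e^cH(0)$, we get
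\[
\Big|\frac{\ell_\infty'(A)}{Me^A}-1\Big|\le e^{-A-c}.
\]
As $\lambda\downarrow1$, we have $c\to\infty$, and $M$, $\ell_\infty(0)$ and $\rE_0(S_1)=1/(\lambda-1)-c$ are all asymptotic to $1/(\lambda-1)$.

Choose $\tilde c>0$ with $4\tilde c^2\le1/\Lambda$. For $\lambda$ close to $1$, Theorem \ref{thm:many} applies with $\tilde c$ in place of $c$, with $\ell=\ell_\infty$, and with every admissible $h_-$. Since $\chi\le\tilde c$, the resulting models have $\tilde{\rE}_0(S_1)\le2\tilde c^2M$, whereas $\rE_0(S_1)\ge M/2$. The bound on the delays follows from the standard asymptotics $\ell_0(A)\sim A/\rE_0(S_1)$ \cite{Lorden}. The last claim follows from Theorem \ref{thm:PH}.
\end{proof}

\begin{remark}
Theorem \ref{thm:many} concerns positive tilts and curves near a large multiple of $e^A$. We do not know whether every PH model shares its false alarm curve with a non-PH model. Nor do we know whether Theorem \ref{thm:PH} holds for a bounded interval of barriers away from zero.
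\end{remark}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:asym}}\label{app:asym}
Let $\bs G$ be the transition rate matrix of the phase at upward first passage of $X$. Let $\bs H(x)$ be the matrix of expected numbers of visits of $X$ to $x$, including time zero. Since $\rE_i(Y_1)\ne0$, the process $X$ is transient and $\bs H$ is bounded. The matrix $\bs H(0)$ is invertible, being a convergent geometric series in the matrix of return probabilities. By \cite[Thm.\ 1 and Sec.\ 4]{IP},
\begin{equation}\label{eq:GH}
\bs W(x)=e^{-\bs Gx}\bs H(0)-\bs H(-x),\qquad x>0.
\end{equation}
(This identity is used for killed processes in the proof of \cite[Thm.\ 8]{IY}; transience allows the killing rate to tend to zero.) With $x=A+c$, it gives
\begin{equation}\label{eq:Xi}
\bs\Xi(A)=\big(\bs H(0)-e^{\bs Gx}\bs H(-x)\big)^{-1}e^{\bs Gx}.
\end{equation}

An arrival at the running maximum leaves $X$ at distance $c$ below it, so $\bs G=\bs T+\bs Be^{\bs Gc}$. Hence $\bs G$ is irreducible. Let $-\gamma$ be its dominant eigenvalue and $\bs\omega$ the positive left eigenvector with $\bs\omega\bs 1=1$. Then $C_2>0$, and $\gamma>0$ exactly when $\rE_i(Y_1)<0$. By Perron--Frobenius theory, $e^{\gamma x}e^{\bs Gx}\simeq\bs z\bs\omega$ for a positive column vector $\bs z$.

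Both $\bs W(x)$, by \eqref{eq:series}, and $e^{-\bs Gx}\bs H(0)$ solve
\[
\bs M'(x)=-\bs T\bs M(x)-\bs B\bs M(x-c),\qquad x>c.
\]
Therefore $x\mapsto\bs H(-x)$ solves it too. For large $x$, each derivative of this function is thus a fixed linear combination of finitely many of its translates. If $\gamma=0$, then $\bs H(-x)$ decays exponentially, because $Y$ has positive drift and steps bounded below. So $e^{\bs Gx}\bs H(-x)\simeq\bs O$ in all cases. Now \eqref{eq:Xi} gives $e^{\gamma A}\bs\Xi\simeq\bs\xi\bs\omega$ with $\bs\xi:=e^{-\gamma c}\bs H(0)^{-1}\bs z$.

By \eqref{eq:pu}, $C_1=\lim e^{\gamma A}p(A)$. If $\gamma=0$, this is the probability that $Y$ stays positive, and it is not zero. If $\gamma>0$, let $\Psi(A):=\rP_i(\sup_nY_n>A)=\ba e^{\bs G(A+c)}\bs 1$, so that $e^{\gamma A}\Psi(A)$ has a positive limit. Let $Q\in(0,c]$ be the descending ladder height of $Y$. The strong Markov property gives $\Psi(A)\le p(A)+\rE_i\Psi(A+Q)$. Hence $\liminf p/\Psi\ge1-\rE_i(e^{-\gamma Q})>0$, and again $C_1>0$.

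Finally, let $\theta=-1$ and $i=\infty$, so that $\gamma=0$. The function $\phi(s):=e^{-cs}r(s)=\rE_\infty(e^{sY_1})$ equals one at $s=0$ and $s=-1$. For $-1<\Re s<0$, summing \eqref{eq:Pk} gives
\[
\int_\R e^{sx}\bs H(x)\,\D x=\bs D(s)+\frac{e^{-cs}\bs D(s)\bt\ba\bs D(s)}{1-\phi(s)}.
\]
The first term is the transform of a function supported on $[0,\infty)$. The second is $O(|s|^{-2})$ at infinity in vertical strips. Since $Y_1$ has a density, its only possible singularity in $-1-\varepsilon\le\Re s\le-1/2$, for small $\varepsilon$, is a simple pole at $-1$. Moving the line of inversion across this pole yields $\bs H(-x)=\bs H_*e^{-x}+O(e^{-(1+\varepsilon)x})$ for some matrix $\bs H_*$. By the delay equation, every derivative has an expansion of the same form, and integration identifies its leading coefficient. Thus $e^x\bs H(-x)\simeq\bs H_*$.

Since $e^{\bs Gx}\bs 1=\bs 1$, formula \eqref{eq:Xi} gives
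\[
p(A)-C_1=\ba\big(\bs H(0)-e^{\bs Gx}\bs H(-x)\big)^{-1}e^{\bs Gx}\bs H(-x)\bs H(0)^{-1}\bs 1 .
\]
So $e^A(p-C_1)\simeq C_3$ for some constant $C_3$, and $e^Ap'\simeq-C_3$. To see that $C_3>0$, recall that $-p'=qu$ and $u\to C_1C_2$. The steps of $S=-Y$ are at most $c$, so
\[
q(A)=\rE_0\big(e^{-S_\tau};S_\tau>A\big)\ge e^{-A-c}\,\rP_0(S_n>0\text{ for all }n\ge1),
\]
and the last probability is positive. \qed

\subsection{Proof of Lemma \ref{lem:uv}}\label{app:uv}
Call the step laws $\mu$ and $\tilde\mu$. Let $x_0$ be the largest number in $[0,A_1]$ such that they agree on $[-x_0,x_0]$, and suppose $x_0<A_1$. For $0<\varepsilon<A_1-x_0$, put
\[
I:=(x_0,x_0+\varepsilon],\qquad I^*:=[0,\varepsilon]\cup I,\qquad d_\varepsilon:=|\mu-\tilde\mu|(I\cup-I)>0.
\]
One-step paths contribute $\mu-\tilde\mu$ to $u-\tilde u$. For paths of length $n\ge2$ ending in $I$, use
\[
\mu^{\otimes n}-\tilde\mu^{\otimes n}=\sum_{j=1}^n\mu^{\otimes(j-1)}\otimes(\mu-\tilde\mu)\otimes\tilde\mu^{\otimes(n-j)}.
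\]
Such a path stays in $[0,S_n]\subset[0,x_0+\varepsilon]$. It therefore contributes to the $j$-th term only if its $j$-th step lies in $I\cup-I$. If that step is in $I$, then $S_{j-1}$ and $S_n-S_j$ both lie in $[0,\varepsilon]$. If it is in $-I$, they both lie in $I$. In addition, the first $j-1$ steps have partial sums in $(0,A_1]$, and so do the last $n-j$ steps read backwards.

Let $\Gamma:=\sum_{n\ge1}\rP(S_1,\ldots,S_n\in(0,A_1],\,S_n\in\cdot)$, and define $\tilde\Gamma$ likewise. Summing over $n$ and $j$, and using $u=\tilde u$ on $I$, we get
\[
|\mu-\tilde\mu|(I)\le d_\varepsilon\Big[\big(1+\Gamma(I^*)\big)\big(1+\tilde\Gamma(I^*)\big)-1\Big].
\]
The measures $\Gamma$ and $\tilde\Gamma$ are finite and atomless, so the bracket tends to zero with $\varepsilon$. The same argument for $v$ bounds $|\mu-\tilde\mu|(-I)$. Adding the two bounds gives $d_\varepsilon=o(d_\varepsilon)$, which is impossible. Hence $x_0=A_1$. \qed

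\begin{thebibliography}{99}
\bibitem{AAI} H.~Albrecher, P.~Asadi, and J.~Ivanovs. Exact boundaries in sequential testing for phase-type distributions. \emph{J. Appl. Probab.}, 51A, 2014.
\bibitem{Asm} S.~Asmussen. Exponential families generated by phase-type distributions and other Markov lifetimes. \emph{Scand. J. Statist.}, 16, 1989.
\bibitem{BC} G.~Bal and T.~Chou. On the reconstruction of diffusions from first-exit time distributions. \emph{Inverse Problems}, 20, 2004.
\bibitem{Den} S.~A. Denisov. Continuous analogs of polynomials orthogonal on the unit circle and Krein systems. \emph{Int. Math. Res. Surv.}, 2006.
\bibitem{Feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications, Vol.~II}. Wiley, 2nd edition, 1971.
\bibitem{Fourati} S.~Fourati. Fluctuations of L\'evy processes and scattering theory. \emph{Trans. Amer. Math. Soc.}, 362, 2010. Numbering as in arXiv:math/0701271.
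\bibitem{IP} J.~Ivanovs and Z.~Palmowski. Occupation densities in solving exit problems for Markov additive processes and their reflections. \emph{Stochastic Process. Appl.}, 122, 2012.
\bibitem{IY} J.~Ivanovs and K.~Yamazaki. A series expansion formula of the scale matrix with applications in change-point detection. arXiv:2109.03361.
\bibitem{Knoth} S.~Knoth. Exact average run lengths of CUSUM schemes for Erlang distributions. \emph{Sequential Anal.}, 17, 1998.
\bibitem{Kwa} M.~Kwa\'snicki. Random walks are determined by their trace on the positive half-line. arXiv:1902.08481.
\bibitem{Larsen} M.~Larsen. Can one hear the shape of a random walk? arXiv:2412.19762.
\bibitem{Lorden} G.~Lorden. Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.}, 42, 1971.
\bibitem{Mou} G.~V. Moustakides. Optimal stopping times for detecting changes in distributions. \emph{Ann. Statist.}, 14, 1986.
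\bibitem{Page} E.~S. Page. Continuous inspection schemes. \emph{Biometrika}, 41, 1954.
\bibitem{Pol} A.~S. Polunchenko. A note on efficient performance evaluation of the Cumulative Sum chart and the Sequential Probability Ratio Test. arXiv:1605.04772.
\bibitem{VR} S.~Vardeman and D.~Ray. Average run lengths for CUSUM schemes when observations are exponentially distributed. \emph{Technometrics}, 27, 1985.
\bibitem{Zel} S.~Zelditch. Inverse spectral problem for analytic domains, II: $\mathbb Z_2$-symmetric domains. \emph{Ann. of Math.}, 170, 2009.
\end{thebibliography}

\end{document}
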